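# The Price of Low-Order Propensities in Off-Policy Ranking Evaluation

Claude

*Autonomous unpublished manuscript*

We determine how much accuracy is lost in off-policy evaluation of $k$-position rankings when one logs only the joint propensities of up to $d$ item-position pairs, rather than the logging policy itself. We work in the item-position model, with bounded rewards and a continuum of contexts. Accuracy is measured by the large-sample minimax mean squared error near a context-independent pair of policies. For marginal propensities ($d=1$), on which self-normalized ranking estimators rely, the worst-case loss is a factor of exactly $(1+\sqrt k)^2/4$. For general $d$, the factor is $(1+o(1))\,k/(4d^2)$ as $k/d^2\to\infty$, and it tends to one as $k/d^2\to0$. The lower bounds hold for all estimators. The upper bounds are achieved by unbiased estimators with nonnegative weights.

## 1 INTRODUCTION

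Off-policy estimators for ranking usually weight each logged reward by a ratio of *marginal* propensities: the probabilities that the target and logging policies show that item at that position. London et al. [9] propose two self-normalized estimators of this kind, SNIPM and SNIPM-G, and recommend them for their balance of accuracy and practicality. They bound the bias by $\mathrm O(k/n)$, for $k$ positions and $n$ records. The squared bias is thus of lower order, and any substantial large-sample gain must come from the $1/n$ term of the mean squared error (MSE).

There are two places to look for such a gain. One is a better control variate, as pursued by Jeunen and Gupta [5]. The other is the content of the log. London et al. allow either the marginal propensities or the whole logging policy to be recorded, and their estimators use only the former. Between these options lie the propensities *of order $d$*: the probabilities that up to $d$ given item-position pairs appear together.

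We quantify both gains in the item-position model, using a local, large-sample minimax criterion. With marginal propensities and a fully supported logging policy on at least $k+2$ items, no estimator improves on the worst-case MSE of self-normalization by more than a factor of four. A richer log can help much more. The worst-case ratio between the optimal errors with marginal propensities and with the full policy is exactly $(1+\sqrt k)^2/4$. With propensities of order $d=o(\sqrt k)$, it is asymptotic to $k/(4d^2)$. The ratio stays bounded if and only if $d=\Omega(\sqrt k)$.

## 2 PRELIMINARIES

A ranking, $A=(a_1,\dots,a_k)$, lists distinct items from a finite set, $\mathcal A$. We call an item-position pair, $e=(a,j)$, a *cell*, and write $e\in A$ if $a_j=a$.

In each round, the environment draws a context, $x$, uniformly from $[0,1]$. It then draws a table of rewards, $r(e)\in[0,1]$, from an arbitrary distribution that depends on $x$. The logging policy draws $A\sim\pi_0(\cdot\,|\,x)$, independently of the table given $x$, and the rewards of the cells in $A$ are revealed. This is the *item-position model* (IPM) [7]. The log consists of $n$ i.i.d. records, $(x_i,A_i,(r_i(e))_{e\in A_i})$.

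We take the target policy, $\pi$, to be context-independent. Let $\pi(e)$ be the probability that it displays $e$, and let $\langle\pi,f\rangle\triangleq\sum_e\pi(e)f(e)$. The goal is to estimate $R(\pi)\triangleq\mathbb E\langle\pi,r\rangle$.

A function of $A$ has *degree at most $d$* if it is a linear combination of indicators $\mathbb 1\{e_1,\dots,e_m\in A\}$ with $m\le d$. The means of these indicators are a policy's *order-$d$ propensities*. Order 1 gives the marginal propensities, and order $k$ determines the policy.

### 2.1 Off-Policy Evaluation

Let $w_{ij}$ be the ratio of target to logging marginal propensities at position $j$ of record $i$, and let $r_{ij}$ be the reward there. With control variates $\Phi_j\triangleq\frac1n\sum_iw_{ij}$ and $\bar\Phi\triangleq\frac1k\sum_j\Phi_j$, the estimators of [9] are
$$\hat R_{\text{SNIPM}}\triangleq\frac1n\sum_{i,j}\frac{w_{ij}r_{ij}}{\Phi_j},\qquad \hat R_{\text{SNIPM-G}}\triangleq\frac1{n\bar\Phi}\sum_{i,j}w_{ij}r_{ij}.$$
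If a denominator vanishes, we let the estimate be any value in $[0,k]$. Jeunen and Gupta [5] show that additive baselines asymptotically dominate SNIPM at each position, and leave dependence between positions to future work. Their estimators also use only marginal propensities, so our lower bounds for $d=1$ cover them.

For a single action, Wang et al. [16] show that importance weighting is minimax optimal, up to constants, when contexts rarely repeat. We use their device of randomizing the problem over many contexts, which goes back to Robins and Ritov [12].

Weights that depend on the entire sample are classical in survey sampling [4]. Aronow and Lopatto [1] show that marginal weights, with outcomes centered at their midpoints, are minimax among unbiased estimators when inclusions are pairwise independent. Karwa and Airoldi [6] show that the minimax risk of an experimental design depends on more than its marginals, and give a design for which marginal weights are not rate-optimal. It is therefore known that marginal weights can be suboptimal. To our knowledge, neither the sharp size of the loss nor its dependence on $d$ has been determined.

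The closest mathematical precedent is approximate inclusion-exclusion. Linial and Nisan [8] use Chebyshev polynomials to show that intersections of order $d\le\sqrt k$ determine the probability of a union of $k$ events up to a factor of order $k/d^2$. Our hard instance for general $d$ builds on this idea and on the approximate degree of OR [11]. Our upper bounds need more, since they must provide nonnegative weights with a prescribed mean for every cell, under arbitrary policies.

Finally, the case $d=1$ is dual to a maximal inequality for $k$ conditional expectations. For a union of $k$ filtrations, Cichomski and Osękowski [2] obtain the sharp $L^2$ constant $1+\sqrt k$. The constant that arises here is half of theirs.

## 3 MINIMAX EVALUATION FOR THE IPM

Fix a *reference* distribution, $P$, on rankings. We assume *common support* throughout: $P(e)\triangleq P(e\in A)>0$ whenever $\pi(e)>0$. For $\delta\in(0,1)$, let $\mathcal C_d(\delta)$ contain every problem in which the rewards are arbitrary and, for every $x$:

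- $\pi_0(\cdot\,|\,x)$ has the same order-$d$ propensities as $P$;
- $|\pi_0(A\,|\,x)-P(A)|\le\delta P(A)$ for all $A$.

The minimax risk is
$$\mathcal E_d(n,\delta)\triangleq\inf_{\hat R}\sup_{\mathcal C_d(\delta)}\mathbb E\big[(\hat R-R(\pi))^2\big],$$
where $\hat R$ is any function of the log and may depend on $(P,\pi,d,\delta)$. The estimator thus knows the order-$d$ propensities exactly, and the rest of the logging policy up to relative error $\delta$. When $d=k$, it knows the logging policy.

We first reduce this risk to a finite convex program. A *sign table*, $T$, assigns $\pm1$ to each cell, and $T_A$ denotes its restriction to $A$. Let $\mathcal U_d$ be the set of functions $\Psi(A,T_A)$, for $A$ in the support of $P$, such that for every $T$:

- $A\mapsto\Psi(A,T_A)$ agrees on that support with a function of degree at most $d$;
- $\mathbb E_P[\Psi(A,T_A)]=\langle\pi,T\rangle$.

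Define
$$V_d\triangleq V_d(P,\pi)\triangleq\min_{\Psi\in\mathcal U_d}\max_T\ \mathbb E_P\big[\Psi(A,T_A)^2\big].\tag{1}$$
Appendix A proves the statements of this section.

**Proposition 1.** *For every $(P,\pi)$ with common support, every $1\le d\le k$ and every $\delta\in(0,1)$,*
$$V_d\le\liminf_{n\to\infty}4n\,\mathcal E_d(n,\delta)\qquad\text{and}\qquad4n\,\mathcal E_d(n,\delta)\le(1+\delta)V_d\ \text{ for all }n.$$

So, letting $n\to\infty$ and then $\delta\to0$, the optimal MSE is $V_d/(4n)$. The lower bound uses only binary rewards that are deterministic given the context. It therefore persists if clicks are assumed independent given the context.

Our explicit estimators are linear. Let $\mathcal K_d$ be the cone of families $\omega=(\omega_e)$ in which each $\omega_e$ is a nonnegative function on all rankings, has degree at most $d$, and vanishes unless $e\in A$. Call $\omega$ *valid* if $\mathbb E_P[\omega_e]=\pi(e)$ for all $e$. Valid weights give an estimator,
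$$\hat R_\omega\triangleq\frac k2+\frac1n\sum_{i=1}^n\sum_{e\in A_i}\omega_e(A_i)\Big(r_i(e)-\frac12\Big),\tag{2}$$
that is unbiased whenever the logging policy has the order-$d$ propensities of $P$. Its MSE is at most $\mathbb E[G^2]/(4n)$, where $G\triangleq\sum_e\omega_e(A)$ is the total weight of a record.

Let $V_d^+$ be the minimum of $\mathbb E_P[G^2]$ over valid $\omega\in\mathcal K_d$. Taking $\Psi=\sum_e\omega_eT_e$ shows that $V_d\le V_d^+$. The marginal weights, $w(e)\triangleq\pi(e)/P(e)$, are always valid (with $0/0\triangleq0$). Following [9], let $W\triangleq\frac1k\sum_{e\in A}w(e)$, and let $\sigma_W^2$ be its variance under $P$.

**Proposition 2.** *(a) If $P$ gives positive probability to every ranking and $|\mathcal A|\ge k+2$, then $V_1=k^2(1+\sigma_W^2)$.*

*(b) For every $(P,\pi)$ with common support,*
$$V_k=V_k^+=\sup_{f\ge0}\Big\{2\langle\pi,f\rangle-\mathbb E_P\Big[\max_{e\in A}f(e)^2\Big]\Big\}.\tag{3}$$

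The variance $\sigma_W^2$ enters [9] through a bias bound. Part (a) shows that it also determines the exact minimax risk for marginal propensities.

**Corollary 1.** *Under the assumptions of Proposition 2(a), the worst-case MSEs of SNIPM and SNIPM-G over $\mathcal C_1(\delta)$ are at most $(4+4\delta+o(1))\,\mathcal E_1(n,\delta)$ as $n\to\infty$.*

### 3.1 Price Analysis

If users tend to click on everything or on nothing, then many target items in one ranking are little more informative than one. An item's weight should therefore be shifted to rankings where it appears with few other heavily weighted items. Doing so without bias requires joint propensities.

We define the *price* of order-$d$ propensities as
$$\Gamma_d(k)\triangleq\sup\frac{V_d(P,\pi)}{V_k(P,\pi)},$$
where the supremum is over all finite item sets and all pairs $(P,\pi)$ with common support. Our main result is the following.

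**Theorem 1.** *Let $1\le d\le k$ and $\kappa\triangleq k/d^2$. Then*
$$\Gamma_1(k)=\frac{(1+\sqrt k)^2}{4},\tag{4}$$
$$\frac{\kappa-1}4\ \le\ \Gamma_d(k)\ \le\ \frac1{1-\exp(-1/(4\kappa))}\ \le\ 1+4\kappa.\tag{5}$$
*Moreover, there is an absolute constant, $c$, such that whenever $\kappa\ge16$,*
$$\Gamma_d(k)\le\frac\kappa4\Big(1+c\,\frac{\log\log\kappa}{\log\kappa}\Big).\tag{6}$$
*Each upper bound also holds for $V_d^+/V_k$.*

Eqs. 5 and 6 give $\Gamma_d(k)\sim k/(4d^2)$ as $\kappa\to\infty$, and Eq. 5 gives $\Gamma_d(k)\to1$ as $\kappa\to0$. The price of marginal propensities is about $2.6$ for five positions and $4.3$ for ten. For a hundred positions it is $30.25$.

The lower bounds hold even though the estimator is told $P$. The upper bounds do not need this help.

**Proposition 3.** *Let $C$ be any applicable upper bound on $\Gamma_d(k)$ from Eqs. 4–6. There are weights $\omega\in\mathcal K_d$, determined by $\pi$ and the order-$d$ propensities alone, such that for every distribution $P'$ with those propensities, $\omega$ is valid and $\mathbb E_{P'}[G^2]\le C\,V_k(P',\pi)$.*

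## 4 AN EXAMPLE

A loss of order $k$ already occurs in a simple logging scheme. Let $k\ge2$, and suppose that a production ranking and a deterministic target ranking share no items. The logger has three modes:

- With probability $\gamma>0$, it *explores*, showing the target's item at one uniformly random position and production items elsewhere.
- With probability $\zeta<1-\gamma$, it runs an *A/B test*, showing the entire target ranking.
- Otherwise, it shows the production ranking.

Appendix A.4 verifies that
$$V_1=\frac{k^2(\gamma+k^2\zeta)}{(\gamma+k\zeta)^2},\qquad V_2=V_k=\frac{k^2}{\gamma+\zeta}.\tag{7}$$
Without the A/B test, $V_1=k^2/\gamma$. With $\zeta=\gamma/k$, it is larger by a factor of $(k+1)/4$. Thus, for $k>3$, adding traffic from the target policy itself increases the optimal error attainable from marginal propensities.

Discarding the test records does not solve the problem. The log reveals only $\gamma/k+\zeta$, and the split between the two terms may vary slightly with the context. The resulting bias is small, but it dominates as $n\to\infty$. Pairwise propensities do solve it. If a record shows $s$ target items, it is optimal to give each of them weight $(k+1-s)/(\gamma+\zeta)$.

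## 5 CONCLUSIONS AND FUTURE WORK

Under the conditions of Corollary 1, self-normalization is within a constant factor of the best use of marginal propensities. Larger worst-case gains require a richer log, and Theorem 1 says how much richer. These conclusions concern large samples and worst-case rewards. We have not determined the limiting price when $d$ is a constant multiple of $\sqrt k$. We also make no claim of computational efficiency: our general weights solve convex programs that can have exponentially many constraints. Computing them quickly for structured policies, such as Plackett–Luce, is a natural next step.

## A DEFERRED PROOFS

We use the minimax theorem [14] in the following form. Suppose $J(u,v)$ is convex and continuous in $u$ on a convex set, and concave and upper semicontinuous in $v$ on a compact convex set. Then $\inf_u\max_vJ=\max_v\inf_uJ$.

### A.1 Proof of Proposition 1

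*Upper bound.* Round the reward table to a sign table, setting $T_e=1$ with probability $r(e)$. Then $R(\pi)=k/2+\mathbb E\langle\pi,T\rangle/2$. With $\Psi$ attaining Eq. 1, estimate $R(\pi)$ by the average of $k/2+\Psi(A,T_A)/2$ over the records. This requires rounding only the observed rewards.

Given $(x,T)$, the mean of $\Psi$ is $\langle\pi,T\rangle$, because $\Psi$ has degree at most $d$. Its second moment is at most $(1+\delta)V_d$. The estimator is therefore unbiased, with MSE at most $(1+\delta)V_d/(4n)$. Averaging over the rounding makes it deterministic without increasing the MSE.

We prove the lower bound in four steps.

*Step 1: a least favorable distribution of tables.* For a distribution $Q$ on sign tables, let $v(Q)\triangleq\min_{\Psi\in\mathcal U_d}\mathbb E_{P\times Q}[\Psi^2]$. The minimax theorem gives $\max_Qv(Q)=V_d$. The function $v$ is nonnegative and concave. It is also invariant under $T\mapsto-T$, since $\Psi(A,T_A)\mapsto-\Psi(A,-T_A)$ preserves $\mathcal U_d$.

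Fix $\eta\in(0,1)$. Symmetrizing a maximizer and mixing it with the uniform distribution gives a symmetric, fully supported $Q$ with $v\triangleq v(Q)\ge(1-\eta)V_d$. Let $\psi$ attain $v$. By symmetry, $\mathbb E[\psi]=\mathbb E_Q\langle\pi,T\rangle=0$.

*Step 2: a perturbation that preserves the propensities.* We use a projection argument of the kind familiar from missing-data theory [13]. In the finite-dimensional space $L^2(P\times Q)$, let $\mathcal O$ be the subspace of functions of $(A,T_A)$. Let $\mathcal N$ be the subspace of functions that, for each fixed $T$, have degree at most $d$ and $P$-mean zero.

Then $\mathcal U_d=\psi+(\mathcal O\cap\mathcal N)$. Since $\psi$ has minimal norm, $\psi\in(\mathcal O\cap\mathcal N)^\perp=\mathcal O^\perp+\mathcal N^\perp$. Hence there is an $h\in\mathcal N^\perp$ with
$$\mathbb E[h\,|\,A,T_A]=\psi.\tag{8}$$
Let $\bar h(T)\triangleq\mathbb E_P[h(A,T)]$. Since $Q$ has full support, $h\in\mathcal N^\perp$ implies that, for every $T$ and every $g$ of degree at most $d$,
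$$\mathbb E_P[h(A,T)g(A)]=\bar h(T)\,\mathbb E_P[g].\tag{9}$$
Applying Eq. 9 with $g(A)=\psi(A,T_A)$, and then Eq. 8, gives
$$\mathbb E_Q[\bar h(T)\langle\pi,T\rangle]=\mathbb E[h\psi]=v.\tag{10}$$

*Step 3: a one-parameter problem.* By Eq. 8, $\mathbb E[h]=0$. So, for small $t_0>0$ and $|t|\le t_0$, the product $P(A)Q(T)(1+th(A,T))$ is a distribution. Its marginal and conditional distributions are
$$Q_t(T)=Q(T)(1+t\bar h(T)),\qquad P_t(A\,|\,T)=P(A)\frac{1+th(A,T)}{1+t\bar h(T)}.$$
By Eq. 9, $P_t(\cdot\,|\,T)$ has the order-$d$ propensities of $P$. For small $t_0$, it is also within relative error $\delta$ of $P$.

By Eq. 10, the rewards $(1+T)/2$ give the target policy the value $R_t\triangleq k/2+tv/2$. By Eq. 8, the observation $(A,T_A)$ has likelihood ratio $1+t\psi$ with respect to $t=0$. Its Fisher information is therefore at most $I\triangleq v/(1-t_0\|\psi\|_\infty)$.

Give $t$ a smooth prior density that vanishes at $\pm t_0$ and has finite Fisher information, $I_0$. The van Trees inequality [3] states that every estimator of $t$ from $n$ i.i.d. observations has Bayes MSE at least $1/(nI+I_0)$. Every estimator of $R_t$ thus has Bayes MSE at least
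$$\frac{v^2}{4(nI+I_0)}.\tag{11}$$

*Step 4: hiding the table in the context.* Split $[0,1]$ into $N$ equal intervals. Draw $t$ from the prior, and then draw $T^1,\dots,T^N$ i.i.d. from $Q_t$. On interval $m$, let the rewards be $(1+T^m)/2$ and the logging policy be $P_t(\cdot\,|\,T^m)$. Every realization belongs to $\mathcal C_d(\delta)$, and $\mathbb E[(R(\pi)-R_t)^2]\le k^2/(4N)$.

With probability at least $1-n^2/N$, the $n$ contexts fall in distinct intervals. Conditional on $t$ and any such contexts, the rankings and rewards are distributed as $n$ i.i.d. observations from Step 3.

We may restrict attention to estimators with values in $[0,k]$, for which the loss is bounded and Lipschitz. Letting $N\to\infty$ shows that $\mathcal E_d(n,\delta)$ is at least the quantity in Eq. 11. Multiply by $4n$, and let $n\to\infty$, then $t_0\to0$, then $\eta\to0$. □

### A.2 Proofs of Proposition 2 and Corollary 1

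*Part (a).* The marginal weights give $V_1\le\mathbb E_P[(kW)^2]=k^2(1+\sigma_W^2)$.

For the converse, suppose that $g(A)=\sum_\ell g_\ell(a_\ell)$ vanishes whenever $a_j\ne a$. Fix $\ell\ne j$ and distinct items $b,b'\ne a$. Since $|\mathcal A|\ge k+2$, some ranking has $b$ at position $\ell$ and contains neither $a$ nor $b'$. Replacing $b$ with $b'$ leaves $g$ at zero, so $g_\ell(b)=g_\ell(b')$. It follows that $g$ is a constant multiple of $\mathbb 1\{a_j=a\}$.

Now take $\Psi\in\mathcal U_1$, and change one entry, $T_e$, from $-1$ to $1$. The change in $\Psi$ has degree at most 1, vanishes unless $e\in A$, and has mean $2\pi(e)$. It must therefore equal $2w(e)\mathbb 1\{e\in A\}$. Changing the entries one at a time gives $\Psi(A,\mathbf 1)-\Psi(A,-\mathbf 1)=2kW$. By the triangle inequality, one of these two tables has $\mathbb E_P[\Psi^2]\ge\mathbb E_P[(kW)^2]$.

*Part (b).* For $f\ge0$ and $\omega\in\mathcal K_d$, define
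$$F\triangleq\max_{e\in A}f(e),\qquad H\triangleq\sum_ef(e)\omega_e(A),\qquad D_d(f)\triangleq\sup_{\omega\in\mathcal K_d}\mathbb E_P[2H-G^2].$$
In the definition of $V_d^+$, we can relax validity to $\mathbb E_P[\omega_e]\ge\pi(e)$, because scaling down any $\omega_e$ cannot increase $G$. The result is a feasible convex quadratic program with polyhedral constraints, so strong duality gives
$$V_d^+=\sup_{f\ge0}\{2\langle\pi,f\rangle-D_d(f)\}.\tag{12}$$
Pointwise, $2H-G^2\le2FG-G^2\le F^2$. When $d=k$, equality is attained by putting weight $F$ on one maximizing cell. Thus, $V_k^+$ equals the supremum in Eq. 3.

It remains to show that $V_k$ is at least this supremum. By continuity, we may assume $f>0$. List the cells as $e_1,e_2,\dots$ in nonincreasing order of $f$. Let $T_{e_1}$ be a uniform sign, and let $T_{e_{i+1}}=\xi_iT_{e_i}$, where the $\xi_i$ are independent signs with means $f(e_{i+1})/f(e_i)$. Put $Y\triangleq f(e_1)T_{e_1}$, so that $\mathbb E[YT_e]=f(e)$ for every $e$.

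The signs $(T_{e_m})_{m\ge i}$ are independent of $\xi_1,\dots,\xi_{i-1}$, and $T_{e_1}=\xi_1\cdots\xi_{i-1}T_{e_i}$. So, if $e^*$ is the first listed cell in $A$, then $\mathbb E[Y\,|\,A,T_A]=FT_{e^*}$. For every $\Psi\in\mathcal U_k$,
$$2\langle\pi,f\rangle=2\,\mathbb E[Y\langle\pi,T\rangle]=2\,\mathbb E[Y\Psi]=2\,\mathbb E[FT_{e^*}\Psi]\le\mathbb E_P[F^2]+\max_T\mathbb E_P[\Psi^2].\qquad\square$$

*Corollary 1.* Let $L_j\triangleq\frac1n\sum_iw_{ij}(r_{ij}-c_j)$ and $L\triangleq\sum_jL_j$. For SNIPM, take $c_j$ to be the target's expected reward at position $j$; the error is then $\sum_jL_j/\Phi_j$. For SNIPM-G, take $c_j=R(\pi)/k$; the error is then $L/\bar\Phi$.

In both cases, $\mathbb E[L]=0$ and $|r_{ij}-c_j|\le1$, so $\mathbb E[L^2]\le(1+\delta)V_1/n$. For SNIPM, each $L_j$ is also centered, so $\mathbb E[L_j^2]=\mathrm O(1/n)$.

Fix $\eta\in(0,1)$. The weights are bounded, so by Hoeffding's inequality, $\max_j|\Phi_j-1|\le\eta$ except with exponentially small probability, uniformly over $\mathcal C_1(\delta)$. On this event, the two errors are at most $|L|+\frac{\eta}{1-\eta}\sum_j|L_j|$ and $|L|/(1-\eta)$, respectively. Otherwise, they are at most $k$. Let $n\to\infty$, then $\eta\to0$, and apply Proposition 1. □

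### A.3 Proof of the Upper Bounds in Theorem 1

Expectations in this subsection are under $P$. Rescaling $f$ in Eqs. 3 and 12 gives the implication
$$D_d(f)\ge\mathbb E[F^2]/C\ \text{ for all }f\ge0\quad\Longrightarrow\quad V_d^+\le C\,V_k.\tag{13}$$
It therefore suffices to construct weights for one $f$ at a time. These weights need not be valid.

**Lemma 1.** *Let $p$ be a polynomial of degree at most $d-1$ that is nonnegative on $\{0,\dots,k-1\}$ and has $p(0)=1$. With $\Lambda\triangleq\sum_{s=0}^{k-1}p(s)$, we have $V_d^+\le\frac14(1+\sqrt\Lambda)^2\,V_k$.*

*Proof.* List the cells in nonincreasing order of $f$, breaking ties in a fixed way. Let $N_e(A)$ count the cells of $A$ listed before $e$. This function has degree at most 1. As $e$ ranges over $A$, it takes each value in $\{0,\dots,k-1\}$ once. Define
$$\theta_e\triangleq P(e\in A,\ N_e=0),\qquad\mu_e\triangleq\mathbb E[\mathbb 1\{e\in A\}p(N_e)]\ge\theta_e,\qquad c_e\triangleq\theta_e/\mu_e,$$
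and set $\omega_e\triangleq c_ef(e)\,p(N_e)\mathbb 1\{e\in A\}$. Then $\omega\in\mathcal K_d$, and $\mathbb E[H]=\sum_e\theta_ef(e)^2=\mathbb E[F^2]$. Further,
$$G-\frac F2=\sum_{e\in A}p(N_e)f(e)\Big(c_e-\frac12\mathbb 1\{N_e=0\}\Big).$$
Applying Cauchy–Schwarz with the weights $p(N_e)$, which sum to $\Lambda$, we obtain
$$\mathbb E\Big[\Big(G-\frac F2\Big)^2\Big]\le\Lambda\sum_ef(e)^2\Big(\mu_ec_e^2-\theta_ec_e+\frac{\theta_e}4\Big)=\frac\Lambda4\,\mathbb E[F^2].$$
By the triangle inequality, $\mathbb E[G^2]\le C\,\mathbb E[F^2]$ with $C=(1+\sqrt\Lambda)^2/4$. The weights $\omega/C$ then give $D_d(f)\ge\mathbb E[F^2]/C$, and Eq. 13 applies. □

*Eq. 4.* Taking $p\equiv1$ gives $\Lambda=k$, which proves the upper bound.

*Eq. 5.* Let $t_0,\dots,t_{k-1}$ be the orthonormal polynomials for counting measure on $\{0,\dots,k-1\}$. These are the discrete Chebyshev polynomials [15, §2.8], and they satisfy
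$$t_m(0)^2=\frac{2m+1}k\prod_{i=1}^m\frac{k-i}{k+i}=\rho_m-\rho_{m+1},\qquad\text{where }\rho_m\triangleq\prod_{i=0}^{m-1}\frac{k-1-i}{k+i}.$$
With $\bar m\triangleq\lceil d/2\rceil$, take
$$p(s)\triangleq\Big(\frac{1}{1-\rho_{\bar m}}\sum_{m<\bar m}t_m(0)t_m(s)\Big)^2.$$
Then $\deg p\le d-1$, $p(0)=1$ and $\Lambda=1/(1-\rho_{\bar m})$.

The inequality $\frac{1-u}{1+u}\le\exp(-2u)$, with $u=\frac{2i+1}{2k-1}$, bounds the $i$th factor of $\rho_{\bar m}$ by $\exp(-(2i+1)/k)$. Hence $\rho_{\bar m}\le\exp(-\bar m^2/k)\le\exp(-1/(4\kappa))$. Since $(1+\sqrt\Lambda)^2/4\le\Lambda$, Lemma 1 gives the first upper bound. The second follows from $\exp(u)\ge1+u$.

For the sharp constant in Eq. 6, we use a shifted Chebyshev polynomial, as in [8].

**Lemma 2.** *For $0<\alpha<k$, there is a polynomial $p$ of degree at most $d$, with $p(0)=0$, such that $s\le p(s)\le\alpha$ on $[0,\alpha]$ and $\alpha\le p(s)\le\kappa+\alpha$ on $[\alpha,k]$.*

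*Proof.* Let $\mathsf C_d$ be the degree-$d$ Chebyshev polynomial of the first kind, and let $y(s)\triangleq(k+\alpha-2s)/(k-\alpha)$. Then $y(0)=\cosh\tau$, where $\tanh(\tau/2)=\sqrt{\alpha/k}$. Set
$$p(s)\triangleq\alpha\,\frac{\cosh(d\tau)-\mathsf C_d(y(s))}{\cosh(d\tau)-1},$$
so that $p(0)=0$ and $p(\alpha)=\alpha$. Since $\mathsf C_d$ is increasing and convex on $[1,\infty)$, the polynomial $p$ is increasing and concave on $[0,\alpha]$. This proves the first claim.

On $[\alpha,k]$, we have $|\mathsf C_d(y(s))|\le1$, so $\alpha\le p\le\alpha\coth^2(d\tau/2)$. The second claim follows from $\coth^2u\le1+u^{-2}$ and $\tau/2\ge\sqrt{\alpha/k}$. □

*Eq. 6.* We group cells with comparable values of $f$ into bands, and leave gaps between the bands so that they barely interact. Set
$$L\triangleq\kappa^{1/4},\qquad\alpha\triangleq L^2,\qquad z\triangleq\log\kappa,\qquad b\triangleq\kappa+\alpha,\qquad B\triangleq b+\alpha+\frac{2b}{z-1}.$$
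Take $p$ from Lemma 2, and let $\phi(s)\triangleq p(s)/s$, a polynomial of degree at most $d-1$.

For a shift $u\in[0,1]$ and an integer $m$, let $\ell_m\triangleq(Lz)^{m+u}$. *Band $m$* consists of the cells with $\ell_m\le f(e)\le L\ell_m$. Let $s_m(A)$ count the cells of $A$ in band $m$. For $e$ in band $m$, set
$$\omega_e\triangleq f(e)\,\phi(s_m)\,\mathbb 1\{e\in A\}.$$
Cells in no band get weight zero. Then $\omega\in\mathcal K_d$.

Fix $A$, and let $G_m$ and $H_m$ be the contributions of band $m$ to $G$ and $H$. Cauchy–Schwarz and the definition of the bands give
$$G_m^2\le p(s_m)H_m,\qquad\ell_mG_m\le H_m,\qquad G_m\le bL\ell_m.$$
The last inequality implies $\sum_{m'<m}G_{m'}\le bL\ell_m/(Lz-1)\le b\ell_m/(z-1)$. Expanding the square, we get $G^2\le\sum_mH_m\big(p(s_m)+\frac{2b}{z-1}\big)$, and hence
$$BH-G^2\ge\sum_mH_m\big(b+\alpha-p(s_m)\big).\tag{14}$$
Every term on the right is nonnegative. If a cell attaining $F$ lies in band $m$, then term $m$ is at least $bF^2$:

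- If $s_m\le\alpha$, then $\phi(s_m)\ge1$, so $H_m\ge F^2$. Also, $b+\alpha-p(s_m)\ge b$.
- If $s_m>\alpha$, then $H_m\ge p(s_m)F^2/\alpha$, because every cell in the band has $f(e)\ge F/L$. Also, $p(s_m)(b+\alpha-p(s_m))\ge\alpha b$, because $p(s_m)\in[\alpha,b]$.

For uniformly random $u$, any given positive value of $f$ lies in a band with probability $\beta\triangleq\log L/\log(Lz)$. Averaging Eq. 14 over $u$ and $A$ shows that some shift satisfies $\mathbb E[BH-G^2]\ge\beta b\,\mathbb E[F^2]$. The weights $2\omega/B$ then give $D_d(f)\ge4\beta b\,\mathbb E[F^2]/B^2$. By Eq. 13,
$$\frac{V_d^+}{V_k}\le\frac{B^2}{4\beta b}\le\frac\kappa4\big(1+\kappa^{-1/2}\big)\Big(1+\kappa^{-1/2}+\frac2{\log\kappa-1}\Big)^2\Big(1+\frac{4\log\log\kappa}{\log\kappa}\Big),$$
which implies Eq. 6. □

### A.4 Proofs of the Lower Bounds in Theorem 1 and of Eq. 7

*Eq. 4.* The case $k=1$ is trivial. Let $k\ge2$, $\lambda\triangleq1+\sqrt k$ and $M\ge3$. Give each position, $j$, its own $M+1$ items, and write $e_{j,0},\dots,e_{j,M}$ for the corresponding cells.

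For $1\le j\le k$ and $1\le\ell\le M$, let $A^{j,\ell}$ be the ranking that contains $e_{j,\ell}$, together with $e_{i,\ell-1}$ for every $i\ne j$. For these $j$ and $\ell$, set
$$P(A^{j,\ell})=c_1\lambda^{-2\ell},\qquad\pi(e_{j,\ell})=c_1c_2\lambda^{-\ell},$$
where $c_1$ and $c_2$ are normalizing constants. The target draws its positions independently.

Placing weight $c_2\lambda^\ell$ on $e_{j,\ell}$ in ranking $A^{j,\ell}$, and zero elsewhere, is valid. Therefore, $V_k\le kMc_1c_2^2$.

For $1\le\ell\le M-1$,
$$P(e_{j,\ell})=c_1\lambda^{-2\ell}\Big(1+\frac{k-1}{\lambda^2}\Big)=2\sqrt k\,c_1\lambda^{-2\ell-1},\qquad\text{so}\qquad w(e_{j,\ell})=\frac{c_2\lambda^{\ell+1}}{2\sqrt k}.$$
On $A^{j,\ell}$ with $2\le\ell\le M-1$, the total marginal weight is thus
$$kW=\frac{c_2\lambda^\ell(\lambda+k-1)}{2\sqrt k}=\frac{c_2\lambda^{\ell+1}}2.$$
Hence $\mathbb E_P[(kW)^2]\ge k(M-2)c_1c_2^2\lambda^2/4$.

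To apply Proposition 2(a), let $P_\eta$ mix $P$ with a fraction $\eta$ of the uniform distribution on all rankings. Then $V_1(P_\eta,\pi)\to\mathbb E_P[(kW)^2]$ as $\eta\to0$. By Eq. 3, $V_k(P_\eta,\pi)\le V_k(P,\pi)/(1-\eta)$. Thus, $\Gamma_1(k)\ge\frac{M-2}M\cdot\frac{\lambda^2}4$, and we let $M\to\infty$. □

The remaining bounds use a production ranking and a deterministic target ranking with no items in common. Call $P$ *exchangeable* if it draws a number $s\in\{0,\dots,k\}$, shows the target's items at $s$ uniformly chosen positions, and shows the production items elsewhere.

**Lemma 3.** *If $P$ is exchangeable and $0<P(s=0)<1$, then there is a polynomial $p$ of degree at most $d$ such that $p(0)=0$, $\mathbb E[p(s)]=k$ and $V_d\ge\mathbb E[p(s)^2]$.*

*Proof.* Let $T^\pm$ equal $\pm1$ on the target's cells and $1$ elsewhere. With $\Psi$ attaining Eq. 1, let $\Delta\triangleq\frac12\big(\Psi(A,T^+_A)-\Psi(A,T^-_A)\big)$. Then $\mathbb E[\Delta]=k$ and $\mathbb E[\Delta^2]\le V_d$. Also, $\Delta$ vanishes on the production ranking.

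On the support of $P$, the function $\Delta$ is a multilinear polynomial of degree at most $d$ in the indicators of the target's cells. We now symmetrize [10]. Given $s$, a product of $m$ distinct indicators has mean $\binom sm/\binom km$. So $\mathbb E[\Delta\,|\,s]=p(s)$ for a polynomial $p$ of degree at most $d$. Jensen's inequality completes the proof. □

*Eq. 5.* We may assume $\kappa>1$. Let
$$\epsilon\triangleq\min_q\max_{s\in\{1,\dots,k\}}|q(s)|,$$
where $q$ ranges over polynomials of degree at most $d$ with $q(0)=1$. By the minimax theorem, there is a distribution $\nu$ on $\{1,\dots,k\}$ such that $\mathbb E_\nu[q^2]\ge\epsilon^2$ for every such $q$.

Let $P$ be exchangeable, with $s=0$ with probability $1/2$ and $s\sim\nu$ otherwise. Giving each displayed target item weight $2k/s$ is valid, so $V_k\le2k^2$. The polynomial from Lemma 3 has $\mathbb E_\nu[p]=2k$, and hence
$$\frac{V_k}{V_d}\le\frac{\mathbb E_\nu[p]^2}{\mathbb E_\nu[p^2]}=1-\min_{t\in\mathbb R}\mathbb E_\nu[(1-tp)^2]\le1-\epsilon^2.$$

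We bound $\epsilon$ as in [11]. Since $\epsilon\le1$, the optimal $q$ satisfies $|q|\le1$ on $\{0,\dots,k\}$. With $K\triangleq\max_{[0,k]}|q'|$, it follows that $\max_{[0,k]}|q|\le1+K/2$. Markov's inequality for polynomials states that $K\le\frac{2d^2}k\max_{[0,k]}|q|$. Combining the two gives $K\le2/(\kappa-1)$. Finally, $1-\epsilon\le q(0)-q(1)\le K$, so $1-\epsilon^2\le4/(\kappa-1)$. □

*Eq. 7.* The logger of Section 4 is exchangeable. For $d=1$, Lemma 3 forces $p(s)=ks/\mathbb E[s]$, so $V_1\ge k^2\,\mathbb E[s^2]/\mathbb E[s]^2$. The marginal weights attain this value, which is the first expression in Eq. 7.

For any $d$, Lemma 3 and Cauchy–Schwarz give $V_d\ge k^2/P(s\ge1)=k^2/(\gamma+\zeta)$. The weights $(k+1-s)/(\gamma+\zeta)$ on displayed target items belong to $\mathcal K_2$ and are valid. Their total is $k/(\gamma+\zeta)$ for both $s=1$ and $s=k$, so they attain the bound. □

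### A.5 Proof of Proposition 3

Let $\mathcal P$ be the polytope of distributions with the given order-$d$ propensities. The polyhedron $\mathcal W$ of valid weights in $\mathcal K_d$ is the same for every $P'\in\mathcal P$. Define
$$J(\omega,P')\triangleq\mathbb E_{P'}[G^2]-C\,V_k(P',\pi).$$
This function is convex and continuous in $\omega$. By Eq. 3, $V_k$ is a supremum of affine functions of $P'$, so $J$ is concave and upper semicontinuous in $P'$.

Theorem 1 gives $\inf_{\omega\in\mathcal W}J(\omega,P')\le0$ for each $P'$. By the minimax theorem, $\inf_{\omega\in\mathcal W}\max_{P'\in\mathcal P}J\le0$.

To see that the infimum is attained, note that $J$ depends only on the restriction of $\omega$ to rankings that have positive probability under some $P'\in\mathcal P$. These restrictions form a polyhedron, which is bounded because $0\le P'(A)\,\omega_e(A)\le1$. Any minimizer has the stated property, and the program depends only on $\pi$ and the propensities. □
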